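# Half or All: Batch Fractions for Momentum-Free Normalized Mirror Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized mirror descent (NMD) without momentum fits separable data when it uses full gradients, but its loss can diverge when each batch is a small fraction of the data. We study the remaining fractions for linear classification with $k\ge2$ classes, cross entropy loss, smooth homogeneous mirror potentials, and polynomially decaying step sizes. The answer is not monotone in the batch size. If the induced norm comes from an inner product, half batches drawn without replacement drive the loss to zero on every separable dataset. They asymptotically attain at least half of the maximum margin, and this constant is optimal. Every other fixed fraction below one fails, for every potential, when the input dimension is at least $3k+2$: for all large sample sizes, we construct separable data on which the loss diverges with probability arbitrarily close to one. In these dimensions, sampling with replacement fails at every fixed fraction, including fractions above one. For two classes in dimension at least three, half batches also fail unless the dual norm is Euclidean on the space of gradients.

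## 1 Introduction

Separable data admit many classifiers with zero training error, and the optimizer decides which one is learned. Gradient descent selects the Euclidean max-margin direction (Soudry et al., 2018). Mirror descent with a homogeneous potential selects the max-margin direction of the induced norm (Sun et al., 2022; 2023).

Normalizing mini-batch gradients changes this picture. Anonymous (2026) proves that NMD maximizes the multiclass margin if it uses either full gradients or momentum. Without either, their Theorem 2 gives separable data on which the loss diverges, provided that the sample size $n$ and batch size $s$ satisfy $n\ge cs$. The constant $c$ depends on the potential and the dimensions. For the Frobenius norm, their explicit sufficient condition is $n\ge4(k-1)s$.

These constructions need a sample that most batches miss. They leave the larger fractions $s/n$ open, which raises two questions:

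*How far can the condition $n\ge cs$ be **weakened**?*
*Does any **batch fraction** short of the full batch work without momentum?*

One might expect a threshold above which all fractions work. We find instead a single isolated fraction.

**Contributions.** In the setting of Section 3, we prove the following.

1. For inner-product geometries, two batches per epoch give vanishing loss and asymptotically at least half of the maximum margin. This holds for every separable dataset, initialization, and sequence of partitions. It also holds almost surely for independent half batches drawn without replacement. The factor $1/2$ cannot be improved.
2. For every potential and $d\ge3k+2$, every fixed fraction in $(0,1)\setminus\{1/2\}$ admits separable data on which the loss diverges with high probability, once $n$ is large. With replacement, the same holds for every fixed positive fraction.
3. The geometry matters for half batches. For two classes, $d\ge3$, and zero initialization, they fit all separable data exactly when the dual norm is Euclidean on the space of gradients. For smoothed entrywise $\ell_p$ potentials with $p>2$ and $d\ge3$, they fail for every number of classes.

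## 2 Related Work

**Mirror geometry and margins.** Sun et al. (2022; 2023) analyze full-gradient mirror descent for binary classification, and Yang et al. (2026) add dual-norm normalization and momentum. The closest work is Anonymous (2026). We use its setting, its geometric estimates, and its idea of opposing a few rare samples to a large majority. In our construction the rare samples may appear in almost every batch, so their normalized gradients must cancel one another.

**Mini-batches and implicit bias.** Unnormalized stochastic gradient descent keeps the max-margin bias under small step sizes (Nacson et al., 2019). For normalized steepest descent without momentum, the sufficient condition of Li et al. (2026) holds only for full batches. They also show that SignSGD can fail with two batches per epoch. Our Theorem 1 shows that this failure has no Euclidean counterpart.

**Bias of normalization.** Normalized stochastic gradients can point the wrong way on average (Hazan et al., 2015; Cutkosky & Mehta, 2020; Yang et al., 2023). Those examples use constructed objectives or noise laws and do not classify batch fractions on separable data. The sum of two unit gradients is a well-known common descent direction in multi-objective optimization; see, for example, Hwang & Lim (2024). We combine a quantitative form of this fact with a smoothed margin of the kind used by Lyu & Li (2020) and Ji & Telgarsky (2021).

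## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius pairing. The vectors $e_1,\dots,e_k$ form the standard basis of $\mathbb R^k$, and $\mathbf 1$ is their sum. A norm is *Euclidean* if it comes from some inner product. The positive constants $c,C$ may change between occurrences.

**Setup.** A training set is a list $(x_i,y_i)\in\mathbb R^d\times[k]$, $i\in[n]$, with $k\ge2$. Its *atoms* are the matrices $A_{il}=(e_{y_i}-e_l)x_i^\top$ for $l\ne y_i$. The loss of $W\in\mathbb R^{k\times d}$ is

$$\mathcal L(W)=\frac1n\sum_{i=1}^n\ell_i(W),\qquad \ell_i(W)=\log\Big(1+\sum_{l\ne y_i}\mathrm e^{-\langle A_{il},W\rangle}\Big).$$

All atoms and gradients lie in $H:=\{Z:\mathbf 1^\top Z=0\}$.

**Mirror potential and maximum margin.** We use the potentials of Anonymous (2026).

**Definition 1.** A potential has the form $\psi(W)=\frac1L\big((L\Phi(W))^{2/L}+\epsilon_0\|W\|_{\mathrm F}^2\big)^{L/2}$ with $L\ge2$ and $\epsilon_0>0$. Here $\Phi$ is convex and absolutely homogeneous of degree $L$, and it is positive and $C^2$ away from zero.

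Let $\|W\|:=\psi(W)^{1/L}$ be the induced norm and $N$ its dual norm. The normalized margin is $\gamma(W)=\min_{i,l}\langle A_{il},W\rangle/\|W\|$. We denote its maximum by $\widehat\gamma$ and its unit maximizer by $\widehat W$.

**Mirror descent.** For a batch $\mathcal B$, counted with multiplicity, let $G(\mathcal B,W)=-\sum_{i\in\mathcal B}\nabla\ell_i(W)$ and $D(\mathcal B,W)=G(\mathcal B,W)/N(G(\mathcal B,W))$. NMD without momentum is

$$\Theta_{t+1}=\Theta_t+\eta_tD_t,\qquad \Theta_t=\nabla\psi(W_t),\qquad D_t=D(\mathcal B_t,W_t).$$

For $\psi=\|\cdot\|_{\mathrm F}^2$, this is normalized stochastic gradient descent up to a rescaling of the step size.

**Assumptions.** The following two conditions hold throughout.

**Assumption 1.** *The training set is separable, that is, $\widehat\gamma>0$.*

**Assumption 2.** *The step sizes are $\eta_t=\eta_0\max\{1,t\}^{-a}$ with $\eta_0>0$ and $0<a\le1$.*

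We write $S_T=\sum_{t<T}\eta_t$ and consider three sampling schemes.

- **With replacement.** The batches are independent, and each consists of $s$ independent uniform indices.
- **Without replacement.** The batches are independent uniform $s$-subsets of $[n]$.
- **Random reshuffling.** Here $n=ms$, and each epoch cuts a fresh uniform permutation into $m$ batches.

## 4 Main Results

We first treat half batches, then all other fractions, and finally combine the results into a classification.

### 4.1 NMD with Half Batches

**Theorem 1.** *Suppose that $N$ is Euclidean on a subspace containing $\Theta_0$ and all atoms. Suppose also that either*

*(i) for every $j$, the batches $\mathcal B_{2j},\mathcal B_{2j+1}$ partition $[n]$ into two nonempty sets, or*

*(ii) the batches are sampled without replacement with $s=n/2$.*

*Then, surely in case (i) and almost surely in case (ii),*

$$\liminf_{T\to\infty}\gamma(W_T)\ge\widehat\gamma/2,\qquad \mathcal L(W_T)\to0.$$

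The hypothesis holds for every initialization when $\|\cdot\|$ is Euclidean, whatever the degree $L$. The proof, in Appendix B.1, pairs each batch with its complement. The sum of their two directions raises a smoothed margin by at least $\widehat\gamma/2$ per unit of length.

### 4.2 NMD with Other Batch Fractions

**Theorem 2.** *Let $k\ge2$ and $d\ge3k+2$, and let $\psi$ be any potential. Fix one of the following sampling rules:*

*(i) with replacement, $s=\lfloor\rho n\rfloor$, where $\rho\in(0,\infty)$;*

*(ii) without replacement, $s=\lfloor\rho n\rfloor$, where $\rho\in(0,1)\setminus\{1/2\}$;*

*(iii) random reshuffling with a fixed number $m\ge3$ of batches, so that $\rho=1/m$ and $m\mid n$.*

*There is $c>0$ with the following property. For every initialization, step-size schedule, and $\varepsilon>0$, there is a finite separable set $\mathcal P$ containing all $k$ classes. For every sufficiently large $n$, repeating points of $\mathcal P$ gives a training set of size $n$ on which, with probability at least $1-\varepsilon$,*

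$$\gamma(W_T)\le-c\ \text{ for all large }T,\qquad \mathcal L(W_T)\to\infty.$$

The proof is in Appendix C. The maximum margin of $\mathcal P$ is small, but it does not depend on $n$.

**Why one half is exceptional.** For large $n$, the number of copies of a given sample in a batch has approximately the law $\pi=\mathrm{Bernoulli}(\rho)$ or $\mathrm{Poisson}(\rho)$. Our construction arranges rare samples in pairs. Normalization then gives extra weight to batches in which the two members of each pair appear equally often. Conditioning on this event changes the mean count from $\rho$ to

$$\rho'=\frac{\sum_j j\pi_j^2}{\sum_j\pi_j^2}.\tag{1}$$

Any difference between $\rho'$ and $\rho$ can be used to make the rare samples cancel. For the Bernoulli law, $\rho'=\rho$ is equivalent to $(2\rho-1)(\rho-1)=0$. For the Poisson law, it never holds.

**Comparison with the small-batch counterexample.** Theorem 2 of Anonymous (2026) uses distinct samples, needs only $d\ge k$, and holds almost surely, but it requires $n\ge cs$. Our theorem uses repeated points, a larger dimension, and large $n$. In return, it reaches every fraction that Theorem 1 and the full-batch guarantee leave available to a counterexample valid for all potentials.

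### 4.3 Sharpness and Classification

Let $v_0=e_1-\mathbf 1/k$, and define a norm on $\mathbb R^d$ by $\nu_0(x)=N(v_0x^\top)$. Below, *half batches* means $s=n/2$, under either random reshuffling or sampling without replacement.

**Proposition 1.** *Let $W_0=0$ and $d\ge2$. Suppose that $k=2$ or that $\psi$ is invariant under row permutations. In each case below, some separable training set has the stated behavior almost surely.*

*(i) If $\psi=\|\cdot\|_{\mathrm F}^2$, $\varepsilon>0$, and $n$ is even, half batches give $\limsup_T\gamma(W_T)\le(1/2+\varepsilon)\widehat\gamma$.*

*(ii) If $d\ge3$, $\nu_0$ is not Euclidean, and $n$ is even, half batches give $\mathcal L(W_T)\to\infty$. This applies to the entrywise base potentials $\Phi=\|\cdot\|_p^L/L$ with $2<p<\infty$.*

*(iii) For every $s\ge1$ and $m\ge3$, random reshuffling gives $\mathcal L(W_T)\to\infty$.*

The proof is in Appendix B.2. These examples use a single label. For $k=2$, replacing $(x,1)$ by $(-x,2)$ introduces the other label without changing the iterates.

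Fix a potential and a sampling scheme. Call a rational fraction $\rho>0$ allowed by the scheme *safe* if NMD from $W_0=0$ with $s=\rho n$ satisfies $\mathcal L(W_T)\to0$ almost surely, for every admissible $n$, separable training set, and step-size schedule.

**Corollary 1.** *Let $d\ge3k+2$. With replacement, no fraction is safe. Under the other two schemes, the fraction $1$ is safe and no fraction outside $\{1/2,1\}$ is safe. The fraction $1/2$ is safe under these two schemes if $N$ is Euclidean on $H$. For $k=2$, this condition is also necessary.*

*Proof.* Full batches are safe by Theorem 1 of Anonymous (2026), whose proof also covers $k=2$. The other claims follow from Theorems 1 and 2 and Proposition 1(ii). For the last one, note that $H=\{v_0x^\top:x\in\mathbb R^d\}$ when $k=2$. □

## 5 Conclusion

In dimension $d\ge3k+2$, normalized stochastic gradient descent without momentum fits all separable data at exactly two fixed batch fractions, one half and one, and only when indices are not repeated within a batch. No other mirror potential adds a safe fraction. The worst-case failure found by Anonymous (2026) therefore persists for batches containing 99% of the data.

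We do not determine whether half batches are safe for every remaining multiclass geometry, such as Schatten-$p$ potentials with $k\ge3$. Theorem 1 also leaves open whether the half-batch iterates converge in direction.

# Appendix

## A Technical Foundations

The following facts come from Proposition B.1 and Lemmas B.1, B.2, and B.4–B.7 of Anonymous (2026). Their proofs apply to all $k\ge2$.

**Lemma A.1.**

*(a) The norm $N$ is $C^2$ away from zero and has a strictly convex unit ball. For $\Theta=\nabla\psi(W)\ne0$,*
$$N(\Theta)=L\|W\|^{L-1},\qquad V(\Theta):=\nabla N(\Theta)=W/\|W\|.$$

*(b) Let $V^*$ be the unit max-margin direction of a separable set, and put $\mathcal E(\Theta)=N(\Theta)-\langle\Theta,V^*\rangle$. Then $\|V(\Theta)-V^*\|^2\le C\mathcal E(\Theta)/N(\Theta)$.*

*(c) On a fixed separable set, each map $D(\mathcal B,\cdot)$ is uniformly continuous. For every batch sequence, $N(\Theta_t)\asymp S_t$ and $\|W_{t+1}-W_t\|\to0$.*

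We write $r_t=\|W_t\|$ and $V_t=V(\Theta_t)$. By part (a) and homogeneity, if $N(Z)\le N(\Theta)/2$, then

$$N(\Theta+Z)\le N(\Theta)+\langle Z,V(\Theta)\rangle+C\frac{N(Z)^2}{N(\Theta)},\qquad \|V(\Theta+Z)-V(\Theta)\|\le C\frac{N(Z)}{N(\Theta)}.\tag{A.1}$$

By part (c), $r_t\to\infty$. Hence $\liminf\gamma(W_t)>0$ implies vanishing loss, and $\limsup\gamma(W_t)<0$ implies diverging loss.

**Lemma A.2.**

*(a) Bounded martingale differences $\chi_t$ satisfy $\sum_{t<T}\eta_t\chi_t=o(S_T)$ almost surely.*

*(b) Suppose that $\operatorname{Var}\chi_t\le C$ and that, for each $0\le i<m$, the variables $(\chi_{jm+i})_{j\ge0}$ are independent. Then, for $R,\varepsilon>0$,*
$$\mathbb P\Big(\sup_t\frac{|\sum_{j<t}\eta_j(\chi_j-\mathbb E\chi_j)|}{R+S_t}>\varepsilon\Big)\le\frac{Cm^2\eta_0}{\varepsilon^2R}.$$

*Proof.* Integral comparison gives $\sum_j\eta_j^2/(R+S_{j+1})^2\le\eta_0/R$. Martingale convergence and Kronecker's lemma then give (a).

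For independent centered $X_j$ and nondecreasing $b_j>0$, the inequality of Hájek & Rényi (1955) states that
$$\mathbb P\Big(\sup_t\Big|\sum_{j\le t}X_j\Big|/b_t>\varepsilon\Big)\le\varepsilon^{-2}\sum_j\mathbb EX_j^2/b_j^2.$$
Apply it to each residue class at level $\varepsilon/m$, and add the bounds to obtain (b). □

## B Proofs of Theorem 1 and Proposition 1

### B.1 Proof of Theorem 1

Let $(\cdot,\cdot)$ be the inner product inducing $N$ on the given subspace, and write $|\cdot|=N$ there. Every $\Theta_t$ lies in this subspace. For large $t$, put
$$\lambda_t=|\Theta_t|/r_t=L^{1/(L-1)}|\Theta_t|^{(L-2)/(L-1)}.$$
Since $|\Theta_t|\to\infty$, the numbers $\lambda_t$ are bounded away from zero and $|\lambda_{t+1}-\lambda_t|=o(\eta_t)$. Differentiating $N$ within the subspace gives
$$\langle A,W_t\rangle=(A,\Theta_t)/\lambda_t\tag{B.1}$$
for every $A$ in it.

**A smoothed margin.** For each label vector $\mathbf l\in[k]^n$ other than $(y_1,\dots,y_n)$, let $A_{\mathbf l}=\sum_i(e_{y_i}-e_{l_i})x_i^\top$. This is a nonempty sum of atoms, so $\langle A_{\mathbf l},\widehat W\rangle\ge\widehat\gamma$. Expanding a product over the samples gives
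$$\mathrm e^{n\mathcal L(W)}-1=\sum_{\mathbf l}\mathrm e^{-\langle A_{\mathbf l},W\rangle}.\tag{B.2}$$
Define
$$\Psi(\Theta,\lambda)=-\lambda\log\sum_{\mathbf l}\mathrm e^{-(A_{\mathbf l},\Theta)/\lambda}.$$
Its Hessian in $\Theta$ is bounded by $C/\lambda$. Its derivative in $\lambda$ is minus the entropy of the softmax weights, so it has absolute value at most $n\log k$. Every atom occurs among the $A_{\mathbf l}$, and therefore
$$\Psi(\Theta_t,\lambda_t)\le|\Theta_t|\,\gamma(W_t).\tag{B.3}$$

Let $\Gamma_t$ be the gradient of $\Psi(\cdot,\lambda_t)$ at $\Theta_t$ with respect to $(\cdot,\cdot)$. By (B.1), it is the convex combination of the $A_{\mathbf l}$ with weights proportional to $\mathrm e^{-\langle A_{\mathbf l},W_t\rangle}$. Thus it is a Lipschitz function of $W_t$, and $\langle\Gamma_t,\widehat W\rangle\ge\widehat\gamma$. Differentiating (B.2) shows that $\Gamma_t$ is a positive multiple of $-\nabla\mathcal L(W_t)$.

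**Complementary batches.** Let $\mathcal B$ be a nonempty proper subset of $[n]$. Then $\Gamma_t=P+Q$, where $P$ and $Q$ are positive multiples of $D(\mathcal B,W_t)$ and $D(\mathcal B^c,W_t)$. Put $U=P/|P|+Q/|Q|$. Expanding both sides shows that
$$(\Gamma_t,U)=\tfrac12(|P|+|Q|)\,|U|^2.$$
Both $\langle P,\widehat W\rangle$ and $\langle Q,\widehat W\rangle$ are positive, so
$$(|P|+|Q|)|U|\ge(|P|+|Q|)\langle U,\widehat W\rangle\ge\langle P+Q,\widehat W\rangle\ge\widehat\gamma.$$
Hence $(\Gamma_t,U)\ge\widehat\gamma|U|/2$. With $Z_t=\Gamma_t-\frac{\widehat\gamma}2\Theta_t/|\Theta_t|$, the Cauchy–Schwarz inequality gives
$$\big(Z_t,\ D(\mathcal B,W_t)+D(\mathcal B^c,W_t)\big)\ge0.\tag{B.4}$$

**Summation.** Let $K_t=\Psi(\Theta_t,\lambda_t)-\widehat\gamma|\Theta_t|/2$. The derivative bounds for $\Psi$ and (A.1) imply
$$K_{t+1}\ge K_t+\eta_t(Z_t,D_t)-o(\eta_t).$$

In case (i), Lemma A.1(c) gives $Z_{t+1}-Z_t\to0$ and $D_{t+1}-D(\mathcal B_{t+1},W_t)\to0$. Also, $\eta_{t+1}/\eta_t\to1$. By (B.4), an epoch starting at time $t$ therefore changes $K$ by at least $-o(\eta_t)$.

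In case (ii), $\mathcal B_t$ and its complement have the same conditional law. By (B.4), the bounded variable $(Z_t,D_t)$ has nonnegative conditional mean, and Lemma A.2(a) applies to its centered part.

In both cases $K_T\ge-o(S_T)$. Since $|\Theta_T|\asymp S_T$, (B.3) yields $\gamma(W_T)\ge\widehat\gamma/2-o(1)$. □

### B.2 Proof of Proposition 1

Take linearly independent $x,z$ with $\nu_0(x)=\nu_0(z)=1$, and take $\Lambda>0$. The training set has one sample $(x,1)$ and $n-1$ samples $(\Lambda z,1)$. It is separable by linear independence.

We claim that $\Theta_t=v_0\theta_t^\top$ for vectors $\theta_t$. If $\Theta_t$ has this form, then rows $2,\dots,k$ of $W_t$ agree by symmetry; for $k=2$ there is nothing to check. The negative gradient of a sample with input $x'$ is then a positive multiple of $v_0x'^\top$, which proves the claim by induction. The same row structure gives
$$\gamma(W_t)\le\tfrac k{k-1}\,v_0^\top V_tx=\tfrac k{k-1}\langle x,\nabla\nu_0(\theta_t)\rangle.\tag{B.5}$$

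A batch without $x$ moves $\theta_t$ along $z$. A batch containing $x$ moves it along a unit vector $b_1x+b_2z$ with $b_1,b_2\ge0$, and the triangle inequality gives $b_1\le1+b_2$. The step-size-weighted fraction of batches containing $x$ tends to $s/n$. This follows from Lemma A.2(a) for independent batches, and from $\eta_{t+1}/\eta_t\to1$ for reshuffling.

For half batches, we thus have $\theta_T=A_Tx+B_Tz$ with $0\le A_T\le B_T+o(S_T)$ and $B_T\ge S_T/2-o(S_T)$. By convexity, the continuous function $h\mapsto\langle x,\nabla\nu_0(hx+z)\rangle$ is nondecreasing. Therefore
$$\limsup_T\gamma(W_T)\le\tfrac k{k-1}\langle x,\nabla\nu_0(x+z)\rangle.\tag{B.6}$$

**Part (i).** Here $\nu_0=\kappa\|\cdot\|_2$ with $\kappa^2=(k-1)/k$. In the first two coordinates, take $x=(\cos\omega,\sin\omega)/\kappa$ and $z=(\cos\omega,-\sin\omega)/\kappa$, where $0<\omega<\pi/2$. The bound (B.6) equals $\kappa^{-2}\cos\omega$.

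Choose a Euclidean unit vector $w$ close to $(\sin\omega,\cos\omega)$ with $\langle w,z\rangle>0$. For large $\Lambda$, the margin of $v_0w^\top/\kappa$ is $\langle w,x\rangle/\kappa$, which is close to $\kappa^{-2}\sin2\omega$. The ratio of (B.6) to this margin can thus be made arbitrarily close to $1/(2\sin\omega)$. Now take $\omega$ close to $\pi/2$.

**Part (ii).** By (B.6), it suffices to find $x,z$ with $\langle x,\nabla\nu_0(x+z)\rangle<0$. Suppose that none exist. Let $x$ be a unit vector, and let $y\ne0$ satisfy $\langle y,\nabla\nu_0(x)\rangle=0$. For $z=(hy-x)/\nu_0(x-hy)$, we have $x+z=hy+o(h)$ as $h\downarrow0$. Hence $\langle x,\nabla\nu_0(y)\rangle\ge0$, and replacing $y$ by $-y$ gives equality.

Thus Birkhoff orthogonality, defined by $\nu_0(x+hy)\ge\nu_0(x)$ for all $h$, is a symmetric relation. A real normed space of dimension at least three with this property is Euclidean (Birkhoff, 1935; James, 1947). This is a contradiction.

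For the entrywise potentials, the dual norm of $\nu_0$ is $\nu_0^*(w)=\min\{\|W\|:W^\top v_0=w\}$, and $\|W\|^2$ is proportional to $\|W\|_p^2+\epsilon_0\|W\|_{\mathrm F}^2$. Let $w_1,w_2$ be distinct coordinate vectors, so that $\nu_0^*(w_1)=\nu_0^*(w_2)$. The minimizer for $w_1$ has one nonzero column. Copying that column with either sign gives $\nu_0^*(w_1\pm w_2)^2<2\nu_0^*(w_1)^2$, because $2^{2/p}<2$. The parallelogram law therefore fails.

**Part (iii).** We have $m\theta_T/S_T=(m-1)z+y_T+o(1)$ with $\nu_0(y_T)\le1$. For $\nu_0(y)\le1$, the convex function $F(h)=\nu_0(y+hz)$ satisfies $F(m-1)\ge1\ge F(0)$. If $F'(m-1)\le0$, then $F=1$ on $[0,m-1]$, contradicting strict convexity of the unit ball.

By compactness, there is $c>0$ with $\langle z,\nabla\nu_0((m-1)z+y)\rangle\ge c$ for all such $y$. Choose $x$ with $\nu_0(x+z)<c/2$. Then (B.5) gives $\limsup_T\gamma(W_T)\le-c/2$. □

## C Proof of Theorem 2

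The training set consists of many copies of $k$ base points and a fixed number of rare samples. The base points first bring the iterates close to their own max-margin direction, which misclassifies every rare sample. The rare samples then dominate each batch that contains one of them, but their normalized gradients nearly cancel on average.

### C.1 A Balanced Configuration

Let $\pi$ be $\mathrm{Poisson}(\rho)$ in case (i) and $\mathrm{Bernoulli}(\rho)$ in the other cases. The number $\rho'$ in (1) is positive and differs from $\rho$. For the Bernoulli law, this follows from $\rho'=\rho^2/(\rho^2+(1-\rho)^2)$. For the Poisson law, the Cauchy–Schwarz inequality gives
$$\sum_jj\pi_j^2=\rho\sum_{j\ge1}\pi_{j-1}\pi_j<\rho\sum_j\pi_j^2.$$

Choose a quadratic irrational $\alpha$ strictly between $1$ and $\rho'/\rho$. For an integer $J$, take rationally independent numbers $\omega_1,\dots,\omega_J$ and define
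$$(a_{2j-1},b_{2j-1})=(1,\omega_j),\quad (a_{2j},b_{2j})=(1,-\omega_j)\quad(j\le J),\qquad (a_i,b_i)=(-\alpha,0)\quad(2J<i\le4J).$$
For a count vector $\xi\in\mathbb Z_{\ge0}^{4J}$, put $X=\sum_ia_i\xi_i$, $Y=\sum_ib_i\xi_i$, and $|\xi|=\sum_i\xi_i$. Liouville's inequality for the quadratic irrational $\alpha$ gives
$$|X|\ge c/|\xi|\qquad(\xi\ne0).\tag{C.1}$$

Let $\xi$ have independent coordinates with law $\pi$. As $J\to\infty$, the ratio $X/(2J)$ tends to $\rho-\alpha\rho$ in probability. The event $Y=0$ means that $\xi_{2j-1}=\xi_{2j}$ for all $j\le J$. Conditionally on this event, the common counts are independent with mean $\rho'$, so $X/(2J)$ tends to $\rho'-\alpha\rho$. These two limits have opposite signs. We fix $J$ so large that
$$\mathbb E_\pi[\operatorname{sign}X]\cdot\mathbb E_\pi[\operatorname{sign}X;\,Y=0]<0.\tag{C.2}$$

The next lemma uses an argument of Borsuk–Ulam type.

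**Lemma C.1.** *Let $\nu$ be any norm on $\mathbb R^d$. Let $u_1,u_2,u_3$ be orthonormal and orthogonal to $x_0$. For every sufficiently small $\delta>0$, there is a nonzero $f\in\operatorname{span}(u_2,u_3)$ such that $g(\xi):=Xu_1+Yf+\delta|\xi|x_0$ satisfies*
$$\mathbb E_\pi\Big[\frac{Xu_1+Yf}{\nu(g(\xi))};\ \xi\ne0\Big]=0.$$

*Proof.* Define $F_1(f)=\mathbb E_\pi[X/\nu(g);\xi\ne0]$ and $F_2(f)=\mathbb E_\pi[Y/\nu(g);\xi\ne0]$. Orthogonality gives $\nu(g)\ge c(|X|+|Y|\|f\|_2)$. By dominated convergence, both functions are jointly continuous in $\delta\ge0$ and $f\ne0$. Swapping the members of every pair negates $Y$ and preserves $X$ and $|\xi|$. Hence $F_1$ is even in $f$ and $F_2$ is odd.

At $\delta=0$, the quantity $\nu(u_1)F_1(f)$ tends to the first factor in (C.2) as $f\to0$. It tends to the second factor as $\|f\|_2\to\infty$. So there are $0<h_0<h_1$ such that $F_1$ is positive on one of the circles $\|f\|_2=h_0,h_1$ and negative on the other. This remains true for small $\delta>0$.

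Write $f=h(u_2\cos\theta+u_3\sin\theta)$, and suppose that $(F_1,F_2)$ has no zero on $[0,\pi]\times[h_0,h_1]$. It then has a continuous argument $\vartheta(\theta,h)$ on this rectangle. By parity, $\vartheta(0,h)+\vartheta(\pi,h)$ lies in $2\pi\mathbb Z$, so it is constant in $h$.

On the side where $F_1>0$, the argument stays at distance less than $\pi/2$ from one even multiple of $\pi$. The sum therefore lies in $4\pi\mathbb Z$. On the side where $F_1<0$, the same holds with an odd multiple, so the sum lies in $2\pi+4\pi\mathbb Z$. This contradiction proves the lemma. □

### C.2 The Training Set

The base points are $\big((\cos\frac{2\pi l}k,\sin\frac{2\pi l}k,0,\dots,0),\,l\big)$ for $l\in[k]$. The matrix whose rows are these inputs separates them. For unit $V$, let $\gamma_b(V)$ be the margin on the base points. Denote its maximizer by $V^*$ and its maximum by $\gamma^*$, and set
$$\Delta(V)=\gamma^*-\gamma_b(V)\ge0,\qquad Z^*=\nabla\psi(V^*)/L.$$
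Then $N(Z^*)=1$ and $V(Z^*)=V^*$. Let $C_0$ be the largest dual norm of a base atom. Choose a base atom $A_0=vx_0^\top$, with $v=e_{y_0}-e_{l_0}$, such that $\langle A_0,V^*\rangle=\gamma^*$.

Let $H_b$ be the space of matrices in $H$ supported on the first two columns. It has dimension $2(k-1)$ and contains the base atoms. Let $E$ consist of the vectors $u\in\mathbb R^d$ whose first two coordinates vanish and which satisfy
$$V^*u\in\mathbb R\mathbf 1,\qquad \langle A,\nabla^2N(Z^*)[vu^\top]\rangle=0\quad\text{for all }A\in H_b.\tag{C.3}$$
These are at most $3k-1$ linear conditions, so $E$ contains orthonormal vectors $u_1,u_2,u_3$. Put $\mathcal U=\{vu^\top:u\in E\}$. Every $U\in\mathcal U$ satisfies $\langle U,V^*\rangle=0$.

By (C.1) and equivalence of norms, there is $C_1$ such that
$$Zu_1=-Xv,\ \ \xi\ne0\quad\Longrightarrow\quad N(Z)\ge1/(C_1|\xi|).\tag{C.4}$$
Define $\varphi(\xi)=\mathbf 1\{\xi=0\}/C_0-C_1\delta|\xi|^2$. Fix $\delta>0$ so small that $\bar\varphi:=\mathbb E_\pi\varphi>0$ and Lemma C.1 applies to $\nu(x)=N(vx^\top)$. Take $f$ from that lemma, and let $u'\in\operatorname{span}(u_2,u_3)$ be a unit vector orthogonal to $f$.

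For $\tau\in(0,1]$, the rare samples have label $l_0$ and inputs
$$z_i=a_iu_1+b_if+\delta x_0+\tau u',\qquad i\in[4J].$$
Let $\mathcal P$ be the set of base points and rare samples. It is separated by $V^*+Ke_{l_0}u'^\top$ for large $K$. The training set contains each rare sample once, and its other $n-4J$ entries are divided as evenly as possible among the base points.

By (C.3), $V^*z_i\in\delta V^*x_0+\mathbb R\mathbf 1$. There is therefore $\zeta>0$, independent of $\tau$, such that every unit $V$ with $\|V-V^*\|\le\zeta$ satisfies
$$\gamma_b(V)\ge0,\qquad (e_{y_0}-e_l)^\top Vz_i\ge\delta\gamma^*/2\quad(l\ne y_0,\ i\in[4J]).\tag{C.5}$$
In particular, $\gamma(V)\le-\delta\gamma^*/2$.

**Reduction.** It suffices to prove that, along every sequence with $n\to\infty$ and $\tau\to0$,
$$\mathbb P\big(\|V_t-V^*\|\le\zeta\text{ for all large }t\big)\to1.\tag{C.6}$$
Indeed, if no fixed $\tau$ gave probability at least $1-\varepsilon$ for all large $n$, we could extract a sequence violating (C.6).

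We fix such a sequence. Below, $o(1)$ denotes a quantity bounded by a deterministic sequence tending to zero, uniformly over times, states, and batches. Constants do not depend on $n$ or $\tau$.

### C.3 One-Step Estimates

Let $\xi$ count the rare samples in a batch. Its law converges to $\pi^{\otimes4J}$, and each of its moments is bounded in $n$. Choose $M\to\infty$ with $M\le\log\log n$ and $\tau M^2\to0$. Call a batch *typical* if $|\xi|\le M$ and each base point occurs between $s/(2k)$ and $2s/k$ times. By Chebyshev's inequality, a batch is typical with probability $1-o(1)$.

For a state $W=rV$ with $\|V\|=1$, we use three terms:

- It is *early* if $\gamma^*r\le\log n-\sqrt{\log n}$.
- It is *near* if $\|V-V^*\|\le\zeta$ and $\gamma^*r\ge\frac12\log n$.
- It is *late* if it is near and $r\gamma_b(V)\ge\log n+\sqrt{\log n}$.

Let $U^0(\xi)=-v(Xu_1+Yf)^\top/\nu(g(\xi))$, with $U^0(0)=0$. This function is bounded, and $\mathbb E_\pi U^0=0$ by Lemma C.1.

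**Lemma C.2.** *Let $D$ be the direction given by a typical batch.*

*(a) At an early state, $\langle D,V^*\rangle\ge\gamma^*/C_0-o(1)$. If also $r>0$, then $\langle D,V-V^*\rangle\le C/r+o(1)$.*

*(b) At a near state, $D=p+U+o(1)$ for bounded $p\in H_b$ and $U\in\mathcal U$ with*
$$\langle p,V^*\rangle\ge\gamma^*\varphi(\xi),\qquad \langle p,V-V^*\rangle\le-\varphi(\xi)\Delta(V)+o(1).$$

*(c) At a late state, moreover, $U=U^0(\xi)+o(1)$.*

*Proof.* Write the base part of $G(\mathcal B,W)$ as $\mu\Gamma$, where $\mu>0$ and $\Gamma$ is a convex combination of base atoms. Then $\gamma^*\le\langle\Gamma,V^*\rangle\le N(\Gamma)\le C_0$.

Let $h=\max\{r\gamma_b(V),0\}$. A base point of smallest margin assigns probability at least $\mathrm e^{-h}/2$ to the wrong classes. Each copy of a base point gives its atom $A$ a coefficient of at most $\mathrm e^{-\langle A,W\rangle}$. Hence
$$\frac s{4k}\mathrm e^{-h}\le\mu\le2ks\,\mathrm e^{-r\gamma_b(V)},\tag{C.7}$$
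and the weight of $A$ in $\Gamma$ is at most $8\mathrm e^{h-\langle A,W\rangle}$. Since $x\mathrm e^{-x}\le1/\mathrm e$, summing over the base atoms gives
$$\langle\Gamma,W\rangle\le h+3k^2.\tag{C.8}$$

(a) We have $h\le\gamma^*r$, so $\mu\ge c\,\mathrm e^{\sqrt{\log n}}$. The rare part of the gradient is $O(M)$. Thus $D=\Gamma/N(\Gamma)+o(1)$. Both claims follow from (C.8) and the bounds on $\langle\Gamma,V^*\rangle$ and $N(\Gamma)$.

(b) By (C.5), the softmax output on each rare input is $e_{y_0}+O(n^{-\delta/4})$. The rare part of $G(\mathcal B,W)$ is therefore $-v\,g(\xi)^\top$, up to an error $O(|\xi|(\tau+n^{-\delta/4}))=o(1/M)$.

Put $G'=\mu\Gamma-v\,g(\xi)^\top$. If $\xi=0$, this is exactly $G(\mathcal B,W)$. Otherwise $G'u_1=-Xv$, and (C.4) gives $N(G')\ge1/(C_1|\xi|)$. In both cases $D=G'/N(G')+o(1)$. We split $G'/N(G')=p+U$, where
$$p=w\Gamma-w'A_0,\qquad w=\frac\mu{N(G')},\qquad w'=\frac{\delta|\xi|}{N(G')},\qquad U=-\frac{v(Xu_1+Yf)^\top}{N(G')}.$$
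The matrices $p$ and $U$ occupy disjoint columns, so both are bounded.

We have $w'\le C_1\delta|\xi|^2$, and $w\ge1/C_0$ when $\xi=0$. Thus $w-w'\ge\varphi(\xi)$ and $\langle p,V^*\rangle\ge\gamma^*(w-w')\ge\gamma^*\varphi(\xi)$. This also shows that $w=O(M^2)$, so $w/r=o(1)$. Using (C.8) and $\langle A_0,V\rangle\ge\gamma_b(V)$, we obtain
$$\langle p,V-V^*\rangle\le w\big(-\Delta(V)+3k^2/r\big)+w'\Delta(V)\le-\varphi(\xi)\Delta(V)+o(1).$$

(c) By (C.7), $\mu\le C\mathrm e^{-\sqrt{\log n}}=o(1/M)$. Hence $N(G')=(1+o(1))\nu(g(\xi))$ for $\xi\ne0$. For $\xi=0$, both $U$ and $U^0$ vanish. □

### C.4 The Trajectory

Let $R=L(\log n/\gamma^*)^{L-1}$, which is the value of $N(\Theta)$ when $\gamma^*r=\log n$. If $\mathcal B_t$ is typical, let $\varphi_t=\varphi(\xi_t)$ and $U_t^0=U^0(\xi_t)$. Otherwise set both to zero.

Consider the sequences $\varphi_t$, the entries of $U_t^0$, and the indicator of an atypical batch. They have bounded variances, and their means tend to $\bar\varphi$, $0$, and $0$. By Lemma A.2(b), with probability $1-o(1)$ each such sequence $\chi_t$, with limiting mean $\bar\chi$, satisfies
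$$\Big|\sum_{j<t}\eta_j(\chi_j-\bar\chi)\Big|\le o(1)(R+S_t)\qquad\text{for all }t.\tag{C.9}$$
The rest of the proof is deterministic on this event.

Summation by parts extends (C.9) to slowly varying weights. If $h_j$ is bounded and $|h_{j+1}-h_j|\le C\eta_j/(R+S_j)$ on $[t',t)$, then
$$\Big|\sum_{t'\le j<t}\eta_j(\chi_j-\bar\chi)h_j\Big|\le o(1)(R+S_t).\tag{C.10}$$
We track the deficit $\mathcal E(\Theta)=N(\Theta)-\langle\Theta,V^*\rangle$.

**Step 1: the base points set the direction.** Let $t_1$ be the first time at which the state is not early. For finite $t\le t_1$, Lemma C.2(a) and (C.9) give
$$R+\eta_0\ge\langle\Theta_t,V^*\rangle\ge(\gamma^*/C_0)S_t-o(1)(R+S_t).$$
Hence $t_1<\infty$, $S_{t_1}=O(R)$, and $N(\Theta_{t_1})=(1+o(1))R$.

Just after the last time before $t_1$ with $N(\Theta_t)<\sqrt R$, the deficit is $O(\sqrt R)$. From then on $1/r_t=o(1)$. By (A.1) and Lemma C.2(a), each later typical step before $t_1$ raises the deficit by at most $o(1)\eta_t$. An atypical step raises it by at most $2\eta_t$. Thus $\mathcal E(\Theta_{t_1})=o(R)$. Lemma A.1(b) and continuity of $\nabla\psi$ give
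$$V_{t_1}=V^*+o(1),\qquad \Theta_{t_1}/R=Z^*+o(1).\tag{C.11}$$

**Step 2: the norm keeps growing.** For $t\ge t_1$, put $\sigma_t=(S_t-S_{t_1})/R$, so that $R+S_t\asymp R(1+\sigma_t)$. Let $c_1=\gamma^*\bar\varphi/2$. If all states in $[t_1,t)$ are near, Lemma C.2(b) and (C.9) give
$$N(\Theta_t)\ge\langle\Theta_t,V^*\rangle\ge R\big(1+c_1\sigma_t-o(1)\big),\qquad \frac{\gamma^*r_t}{\log n}\ge\big(1+c_1\sigma_t-o(1)\big)^{1/(L-1)}.\tag{C.12}$$
By induction, the states remain near for as long as $\|V_t-V^*\|\le\zeta$. During this period, (A.1) shows that $\Delta(V_j)$ and the entries of $V_j-V^*$ are admissible weights in (C.10). Since $\bar\varphi>0$ and $\Delta\ge0$,
$$-\sum_{t_1\le j<t}\eta_j\varphi_j\Delta(V_j)\le o(1)R(1+\sigma_t),\qquad \sum_{t_1\le j<t}\eta_j\langle U_j^0,V_j-V^*\rangle\le o(1)R(1+\sigma_t).\tag{C.13}$$

**Step 3: the state becomes late quickly.** Between the early and late regimes, the rare samples need not cancel. We show that the base margins still grow there.

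Let $\bar\sigma>0$ be a small constant, and consider times with $\sigma_t\le\bar\sigma$. Define $P_t=\Theta_{t_1}+\sum_{t_1\le j<t}\eta_jp_j$, where $p_j$ comes from Lemma C.2(b) and is zero for atypical batches. By (C.11), both $\Theta_t/R$ and $P_t/R$ lie within $C\sigma_t+o(1)$ of $Z^*$. In particular, these states are near if $\bar\sigma$ is small.

The difference $(\Theta_t-P_t)/R$ lies within $o(1)$ of $\mathcal U$. Expand $V(\cdot)$ to first order at $Z^*$. By (C.3), the linear contribution of $\mathcal U$ vanishes against $H_b$. Therefore
$$|\langle A,V_t-V(P_t)\rangle|\le N(A)\big(\varpi\sigma_t+o(1)\big)\qquad(A\in H_b),\tag{C.14}$$
where $\varpi=\varpi(\bar\sigma)\to0$ as $\bar\sigma\to0$.

Apply (A.1) along $P_j$, and use (C.14) with $A=p_j$. Lemma C.2(b) and (C.13) then give
$$\mathcal E(P_t)\le o(R)+\sum_{t_1\le j<t}\eta_j\big(-\varphi_j\Delta(V_j)+C\varpi\sigma_j\big)\le R\big(C\varpi\sigma_t^2+o(1)\big).$$
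By Lemma A.1(b), $\|V(P_t)-V^*\|\le C\sqrt\varpi\,\sigma_t+o(1)$. Applying (C.14) to the base atoms yields $\Delta(V_t)\le C\sqrt\varpi\,\sigma_t+o(1)$.

We now fix $\bar\sigma$ so small that this bound and (C.12) imply, for some $c_2>0$,
$$r_t\gamma_b(V_t)\ge\big(1+c_2\sigma_t-o(1)\big)\log n\qquad(\sigma_t\le\bar\sigma).$$
There is thus $\underline\sigma=o(1)$ such that every state with $\underline\sigma\le\sigma_t\le\bar\sigma$ is late.

**Step 4: the direction never escapes.** Choose $\zeta'\in(0,\zeta]$ with
$$(1+c_1\bar\sigma)^{1/(L-1)}(1-C_0\zeta'/\gamma^*)>1.$$
Let $t_2$ be the first time after $t_1$ with $\|V_t-V^*\|>\zeta'$, and suppose that it is finite. Before $t_2$ we have $\Delta(V_t)\le C_0\zeta'$. By (C.12), the states before $t_2$ with $\sigma_t\ge\bar\sigma$ are therefore late. Together with Step 3, this shows that all states in $[t_1,t_2)$ are late, except for an initial segment of total step size $o(R)$.

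Using (A.1), Lemma C.2(b,c), (C.9), and (C.13), we obtain
$$\mathcal E(\Theta_{t_2})\le o(1)R(1+\sigma_{t_2})+\sum_{t_1\le j<t_2}\eta_j\big(-\varphi_j\Delta(V_j)+\langle U_j^0,V_j-V^*\rangle\big)\le o(1)R(1+\sigma_{t_2}).$$
By (C.12), $\mathcal E(\Theta_{t_2})/N(\Theta_{t_2})=o(1)$. Lemma A.1(b) then gives $\|V_{t_2}-V^*\|=o(1)$, which contradicts the definition of $t_2$ far enough along the sequence.

Hence $t_2=\infty$ on the event (C.9), which proves (C.6). By (C.5), Theorem 2 holds with $c=\delta\gamma^*/2$. □
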